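\documentclass[final,leqno]{siamltex}
\usepackage{amsmath,amssymb}
\newtheorem{algorithm}{Algorithm}[section]
\DeclareMathOperator{\sgn}{sign}
\DeclareMathOperator{\sig}{sig}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cR}{\mathcal R}
\newcommand{\ii}{\mathrm i}
\newcommand{\eps}{\varepsilon}

\title{The black-box cost of positive definite preconditioning for symmetric indefinite linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Preconditioned MINRES requires a symmetric positive definite (SPD) preconditioner even if the matrix is indefinite. We determine the cost of this requirement when the matrix $A$, of condition number at most $\kappa$, is accessed through products and through exact solves with $A-zI$ for shifts $z$ prescribed in advance. In the worst case, reducing the residual by a factor $\eps$ takes $\Omega(\Gamma\log(1/\eps))$ such calls, where $\Gamma$ is an explicit function of $\kappa$ and the shifts. In large dimension $n$, this holds for all adaptive and randomized constructions of a linear preconditioner whose setup cost and condition number are at most $n^{1/40}$. If the result is guaranteed to be SPD, the setup cost may be a small multiple of $n$ and the condition number may be exponential in $n/\Gamma$. For shifts with $|\re z|\le|\im z|$, an explicit absolute value preconditioner attains the bound. In particular, given an exact solver for $A$ itself, $\Gamma$ is of order $\sqrt\kappa$, although one solve is enough without the SPD requirement. The best single complex shift gives $\kappa^{1/3}$, and no number of shifts gives less than $\log\kappa$. The proofs rest on the fact that a convergent iteration with an SPD preconditioner reveals the inertia of $A$.
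\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{THE COST OF POSITIVE DEFINITE PRECONDITIONING}{THE COST OF POSITIVE DEFINITE PRECONDITIONING}

\section{Introduction}\label{sec:intro}

Symmetric matrices with eigenvalues of both signs appear in mixed finite element methods, in constrained optimization, in time-harmonic wave problems, and in the computation of interior eigenvalues; see, e.g.,~\cite{BGL,ESW}. A standard iterative solver for a system $Ax=b$ with such a matrix is the preconditioned minimal residual method (PMINRES)~\cite{PS}. It minimizes a norm of the residual over a Krylov subspace and stores only a few vectors. In return, its preconditioner $T$ has to be symmetric positive definite (SPD).

This condition excludes the obvious candidates, since a good approximation of $A^{-1}$ is indefinite. Among the known SPD substitutes are block diagonal preconditioners for saddle point problems~\cite{BGL,ESW}, the inverted Laplacian for the Helmholtz equation~\cite{BGT}, and modified Bunch--Parlett factorizations~\cite{GMPS}. A general principle was put forward by Vecharynski and Knyazev~\cite{VK}. They call $T$ an \textit{absolute value} (AV) preconditioner if
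\begin{equation}\label{eqn:av}
\delta_0\,(v,T^{-1}v)\le (v,|A|v)\le\delta_1\,(v,T^{-1}v)\quad\mbox{for all } v,
\end{equation}
with a moderate ratio $\delta_1/\delta_0$. They prove that the spectrum of $TA$ then lies in $[-\delta_1,-\delta_0]\cup[\delta_0,\delta_1]$, and they give a multigrid example. They also report that approximating $|A|^{-1}r$ by products with $A$ may be too expensive.

Two basic questions arise. First, is anything lost by insisting on an SPD preconditioner? One might hope that a good indefinite preconditioner can always be turned into a good SPD one at a comparable cost. Second, is anything lost by aiming at $|A|^{-1}$? If $A$ has order $n$ and $p$ negative eigenvalues, the SPD matrices with $(TA)^2=I$ form a manifold of dimension $p(n-p)$. Each of them makes PMINRES terminate in two steps, and only one of them, $|A|^{-1}$, commutes with $A$. Some of the others might be much cheaper to approximate.

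We answer both questions for constructions that use $A$ as a black box. The available operations are products with $A$ and exact solves with $A-zI$, where $z$ belongs to a prescribed finite set $Z$. Everything else is free. We define a number $\Gamma=\Gamma(\kappa,Z)$, where $\kappa$ bounds the condition number of $A$. Under limits on the setup cost and on the condition number of $T$, both of which grow with $n$, PMINRES with any SPD preconditioner needs $\Omega(\Gamma\log(1/\eps))$ operations in the worst case. If the shifts satisfy $|\re z|\le|\im z|$, an AV preconditioner needs no more.

In this model, therefore, the answer to the second question is no, up to a constant factor. The answer to the first is yes. For $Z=\{0\}$ the perfect indefinite preconditioner $A^{-1}$ is available, and yet $\Gamma=2(\sqrt\kappa-1)$. For the purpose of SPD preconditioning, a solver for $A$ is even less useful than a solver for one suitably shifted matrix, which gives $\Gamma=3(\kappa^{1/3}-1)$.

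Lower bounds for solving $Ax=b$ by products alone are well developed. Deterministic methods are treated by Nemirovsky~\cite{Nem}, and randomized ones by Braverman et al.~\cite{BHSW}, by Derezi\'nski, Epperly, and Meyer~\cite{DEM}, and by Shamir~\cite{Sha}. In particular, the bound $\Omega(\kappa\log(1/\eps))$ of~\cite{DEM} corresponds to our case $Z=\emptyset$. These results do not extend to our setting: once $0\in Z$, the system is trivial to solve, and there is no prescribed function of $A$ that the preconditioner has to compute.

The quantity that remains hard to compute is the inertia. Every residual polynomial yields an equally accurate approximation of $\sgn(AT)$, and the trace of this matrix is the signature of $A$ whenever $T$ is SPD. Related bounds for Lanczos approximations of the sign function are due to van den Eshof et al.~\cite{EFLSV}. We use this observation in two ways.

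Our first lower bound combines moment matching with a simulation of adaptive algorithms by block Krylov data, a technique due to Chewi et al.~\cite{Chewi} and developed in~\cite{DEM}. The new difficulty is that the setup may be much longer than the iteration, and so may learn the spectral distribution quite accurately. Our second lower bound rests on an exact identity, which we have not found in the literature. If one eigenvalue is deleted from a generic list and the eigenvectors are random, then the mean output of an adaptive algorithm is a rational function of low degree in the deleted eigenvalue. This plays the role that the polynomial method plays in quantum query complexity~\cite{BBCMW}, and it works in dimension proportional to the number of calls.

In Section~\ref{sec:main} we describe the model and state the results. Section~\ref{sec:av} contains the construction of the AV preconditioner. The lower bounds are proved in Section~\ref{sec:lower}, and Section~\ref{sec:concl} discusses their scope. Arithmetic is exact throughout. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line, and $u\asymp v$ means $cv\le u\le Cv$. An unmarked norm is Euclidean or spectral.

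\section{Black-box SPD preconditioning for symmetric indefinite systems}\label{sec:main}

Let $\kappa\ge16$, and put
\[
E_+=[1/\kappa,1],\qquad E_-=-E_+,\qquad E=E_-\cup E_+ .
\]
We denote by $\mathcal A_n$ the set of real symmetric $n\times n$ matrices with spectrum in $E$. Let $Z\subset\C\setminus E$ be a finite, possibly empty, set of shifts. A \textit{call} with shift $z\in Z$ takes a vector $u\in\C^n$ and returns $(A-zI)^{-1}u$. A call with shift $\infty$ returns $Au$ and is always available.

\begin{definition}\label{def:scheme}
A \emph{$(Q,q)$-scheme} draws a random seed and performs a setup consisting of $Q$ calls. Afterwards, given $r\in\R^n$, it makes $q$ calls and returns a vector $T(r)\in\R^n$. The input of each call, and the returned vector, may be arbitrary Borel functions of the seed, of the answers received so far in the setup, and, after the setup, of $r$ and the answers received so far for this $r$. The sequence of shifts is prescribed in advance.
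\end{definition}

A scheme may thus use any fixed or random matrices, deflation spaces computed in the setup, and unlimited storage. The map $T$ need not commute with $A$. A scheme that selects its shifts from $Z$ adaptively fits the definition after multiplying $Q$ and $q$ by $|Z|+1$, since it can run through all shifts at each call.

\begin{definition}\label{def:eff}
The map $T$ is \emph{$(k,\eps)$-effective} for $A$ if it is linear and SPD, and for every $r\in\R^n$ there is a real polynomial $p$ with
\begin{equation}\label{eqn:eff}
\deg p\le k,\qquad p(0)=1,\qquad \|p(AT)r\|_T\le\eps\|r\|_T ,
\end{equation}
where $\|r\|_T^2=(r,Tr)$.
\end{definition}

Condition~(\ref{eqn:eff}) says that $k$ steps of PMINRES reduce every initial residual by the factor $\eps$. These steps cost $k(q+1)$ calls. The setup is not included in this count. Our lower bounds and their proofs remain valid with the Euclidean norm in~(\ref{eqn:eff}), so they also apply to GMRES with an SPD right preconditioner.

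For $z\in Z$ let $t_z=\min\{1,\max\{|z|,1/\kappa\}\}$, and let $t_\infty=1$. Listing these numbers as $1=t^{(0)}\ge t^{(1)}\ge\dots\ge t^{(m)}$, where $m=|Z|$, we define
\begin{equation}\label{eqn:Gamma}
\Gamma=\int_{1/\kappa}^1\ \min_{z\in Z\cup\{\infty\}}\max\Big\{\frac{x}{t_z},\frac{t_z}{x}\Big\}\,\frac{dx}{x}
=2\sum_{l=1}^m\Bigg(\sqrt{\frac{t^{(l-1)}}{t^{(l)}}}-1\Bigg)+\kappa t^{(m)}-1 .
\end{equation}
The integral shows that $\log\kappa\le\Gamma\le\kappa-1$. In all statements below, $0<\eps\le1/2$.

\begin{theorem}\label{thm:upper}
Suppose that $|\re z|\le|\im z|$ for all $z\in Z$. Then there is a deterministic $(0,q)$-scheme with $q\le C\Gamma$ that produces, for every $n$ and every $A\in\mathcal A_n$, an AV preconditioner with $\delta_1/\delta_0\le C$. This preconditioner has $\cond(T)\le C\kappa$ and is $(k,\eps)$-effective with
\[
k(q+1)\le C\,\Gamma\log(1/\eps).
\]
\end{theorem}

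The next theorem shows that no other SPD preconditioner does better. It permits the scheme to fail in an arbitrary way with probability $1/3$.

\begin{theorem}\label{thm:lower}
Let $Z\subset\C\setminus E$ be finite, let $n\ge n_0(\kappa,\eps)$, and let $Q\le n^{1/40}$. Suppose that for every $A\in\mathcal A_n$ a $(Q,q)$-scheme produces, with probability at least $2/3$, a $(k,\eps)$-effective preconditioner with $\cond(T)\le n^{1/40}$. Then
\begin{equation}\label{eqn:lower}
k(q+1)\ge c\,\Gamma\log(1/\eps).
\end{equation}
\end{theorem}

Preconditioners for PMINRES are usually SPD by construction, and only their quality is uncertain. For such schemes the other restrictions can be relaxed considerably.

\begin{theorem}\label{thm:lower2}
There are absolute constants $c$ and $C$ with the following property. Let $Z\subset\C\setminus E$ be finite, and let
\[
n\ge C\,\Gamma\log(\kappa/\eps),\qquad Q\le cn,\qquad L=cn/\Gamma .
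\]
Suppose that for every $A\in\mathcal A_n$ and every seed a $(Q,q)$-scheme produces a linear SPD map with $\cond(T)\le e^L$. Suppose also that for every $A\in\mathcal A_n$ this map is $(k,\eps)$-effective with probability at least $e^{-L}$. Then~(\ref{eqn:lower}) holds.
\end{theorem}

The limit on the setup in Theorem~\ref{thm:lower2} is sharp up to a constant. Indeed, $n$ products reveal $A$, after which $|A|^{-1}$ is available with $q=0$. The requirement on $n$ is sharp up to a constant and the presence of $\kappa$ in the logarithm, since MINRES with $T=I$ terminates in $n$ steps. Linearity cannot be dropped from either theorem: the map $T(r)=\pm A^{-1}r$, with the sign chosen so that $(r,T(r))\ge0$, costs one call.

We record two consequences. The first compares the value of different solvers.

\begin{corollary}\label{cor:values}
Within the class of schemes in Theorem~\ref{thm:lower}, or in Theorem~\ref{thm:lower2}, the least possible value of $k(q+1)/\log(1/\eps)$ is, up to absolute constants,
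\begin{enumerate}
\item $\kappa$, if only products with $A$ are available;
\item $\sqrt\kappa$, if exact solves with $A$ are available, with or without further real shifts outside $E$;
\item $m(\kappa^{1/(2m+1)}-1)$ for the best choice of $m\ge1$ complex shifts. This is of order $\kappa^{1/3}$ for $m=1$ and of order $\log\kappa$ for $m\ge\log\kappa$.
\end{enumerate}
\end{corollary}
\begin{proof}
We may take $n_0$ and $C$ so large that the scheme of Theorem~\ref{thm:upper} belongs to both classes. A real shift outside $E$ has $t_z\in\{1/\kappa,1\}$. Hence $\Gamma=\kappa-1$ in the first case and $\Gamma=2(\sqrt\kappa-1)$ in the second, where the upper bound uses only the shift $0$. In general, $\Gamma+2m+1$ is a sum of $2m+1$ numbers whose product is $\kappa$. Thus $\Gamma\ge(2m+1)(\kappa^{1/(2m+1)}-1)$, with equality for the shifts $\ii\kappa^{-2l/(2m+1)}$, $l=1,\dots,m$.
\end{proof}

The second consequence relates the cost of a preconditioner to its spectral quality.

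\begin{corollary}\label{cor:quality}
In Theorem~\ref{thm:lower} or~\ref{thm:lower2} with $\eps=1/2$, replace effectiveness by the condition that $T$ is linear and SPD and the spectrum of $TA$ lies in $[-\delta_1,-\delta_0]\cup[\delta_0,\delta_1]$. Then $(q+1)\,\delta_1/\delta_0\ge c\,\Gamma$.
\end{corollary}
\begin{proof}
By the Chebyshev bound for two symmetric intervals~\cite{ESW}, such a $T$ is $(k,1/2)$-effective for some $k\le C\delta_1/\delta_0$.
\end{proof}

\section{AV preconditioning with shifted solvers}\label{sec:av}

We first discard shifts of nearly equal size. Put $\tau_0=1$ and, as long as it exists, let $\tau_i$ be the largest $t_z$ not exceeding $\tau_{i-1}/2$. This gives $\tau_0>\dots>\tau_\ell$, and every $t_z$ lies in some interval $(\tau_i/2,\tau_i]$. Define
\[
\rho_0=1,\qquad \rho_i=\sqrt{\tau_{i-1}/\tau_i}\quad(1\le i\le\ell),\qquad \rho_{\ell+1}=\kappa\tau_\ell ,
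\]
and let $\sigma_i=\rho_i\tau_i$ for $0\le i\le\ell$ and $\sigma_{\ell+1}=1/\kappa$. Then $\sigma_{i+1}=\tau_i/\rho_{i+1}$ and $\sigma_i/\sigma_{i+1}\ge\sqrt2$, and the intervals $[\sigma_{i+1},\sigma_i]$ tile $E_+$.

Keeping only the $\tau_i$ changes the integral in~(\ref{eqn:Gamma}) by a factor of at most $2$. Since $\rho_i\ge\sqrt2$ for $1\le i\le\ell$ and $\Gamma>1$, it follows that
\begin{equation}\label{eqn:sumrho}
\rho_1+\dots+\rho_{\ell+1}\asymp\Gamma .
\end{equation}
This notation does not depend on the arguments of the shifts, and we use it again in subsection~\ref{subsec:approx}. We also write $\mu(a,b)=\min\{a/b,b/a\}$.

For $\rho\ge1$, let $h$ be the least odd integer with $h\ge\rho$, let $\mathcal T_h$ be the Chebyshev polynomial of degree $h$, and put
\[
P_\rho(y)=\frac1h\int_0^y\Big(\frac{\mathcal T_h(u)}{u}\Big)^2du .
\]
This is an odd polynomial of degree $O(\rho)$. On $[0,1]$ we have $|\mathcal T_h(u)|=|\sin(h\arcsin u)|\le\min\{1,hu\}$, and $|\mathcal T_h(u)|\ge2hu/\pi$ if $u\le1/h$. Therefore
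\begin{equation}\label{eqn:Prho}
P_\rho(y)\asymp\min\{1,\rho y\},\qquad 0\le y\le1 .
\end{equation}

Now suppose that $|\re z|\le|\im z|$ on $Z$. Let $R_0(x)=1/2$. For $1\le i\le\ell$, choose $z\in Z$ with $t_z=\tau_i$ and let $R_i(x)=\frac17(x-z)^{-1}(x-\bar z)^{-1}$. Since $|2x\re z|\le(x^2+|z|^2)/\sqrt2$ for real $x$, we obtain
\begin{equation}\label{eqn:Ri}
\frac1{12(x^2+\tau_i^2)}\le R_i(x)\le\frac1{x^2+\tau_i^2},\qquad x\in E,\quad 0\le i\le\ell .
\end{equation}
Finally, set $y_i(x)=2\tau_ixR_i(x)$ and
\begin{equation}\label{eqn:fi}
f_i(x)=\tau_i^2R_i(x)\,P_{\rho_{i+1}}(y_i(x))+x^2R_i(x)\,P_{\rho_i}(y_i(x)).
\end{equation}
Because $P_\rho$ is odd, $f_i(x)/x$ is a polynomial in $x$ and $R_i(x)$. It can be evaluated without solving with $A$, as follows.

\vspace{.1in}
\begin{algorithm}[The rational AV preconditioner]\label{alg:av}
Input: $r$. Output: $Tr$. Write $\tilde P_\rho(y)=P_\rho(y)/y$.
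\begin{enumerate}
\item For $i=0,\dots,\ell$, compute $v_i=2\tau_iR_i(A)^2r$ and then, by Horner's rule,
\[
w_i=\tau_i^2\,\tilde P_{\rho_{i+1}}(y_i(A))\,v_i+A^2\tilde P_{\rho_i}(y_i(A))\,v_i .
\]
\item Return $w_0+\dots+w_\ell$.
\end{enumerate}
\end{algorithm}
\vspace{.1in}

{\em Proof of Theorem~\ref{thm:upper}}.
A product with $y_i(A)$ costs at most three calls, so Algorithm~\ref{alg:av} makes $O(\Gamma)$ calls by~(\ref{eqn:sumrho}). It applies $T=A^{-1}\sum_if_i(A)$.

Let $x\in E$. By~(\ref{eqn:Ri}), $y_i(x)$ has the sign of $x$, and $|y_i(x)|\le1$ and $|y_i(x)|\asymp\mu(|x|,\tau_i)$. Hence both terms in~(\ref{eqn:fi}) have the sign of $x$. If $|x|\le\tau_i$, then by~(\ref{eqn:Prho}) the modulus of the first term is of order $\min\{1,|x|/\sigma_{i+1}\}$, and that of the second is $O(x^2/\tau_i^2)$. If $|x|\ge\tau_i$, the modulus of the second is of order $\min\{1,\sigma_i/|x|\}$, and that of the first is $O(\tau_i^2/x^2)$. In both cases
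\[
\sgn(x)f_i(x)\asymp\min\{1,\ |x|/\sigma_{i+1},\ \sigma_i/|x|\}.
\]
The right-hand side equals $1$ if $|x|\in[\sigma_{i+1},\sigma_i]$ and decays geometrically as $i$ moves away from such an index. Thus $\sgn(x)\sum_if_i(x)\asymp1$ on $E$. This gives~(\ref{eqn:av}) with $\delta_1/\delta_0\le C$, and also $\cond(T)\le C\kappa$. The residual polynomial $(1-x^2/\delta_1^2)^j$ shows that $O(\log(1/\eps))$ steps suffice.
\qquad\endproof

The sum in Algorithm~\ref{alg:av} can be accumulated term by term. Like PMINRES itself, the preconditioner therefore stores a bounded number of vectors.

\section{Lower bounds for SPD preconditioning}\label{sec:lower}

Subsections~\ref{subsec:inertia} and~\ref{subsec:approx} contain the two ingredients common to both lower bounds. Theorem~\ref{thm:lower} is proved in subsection~\ref{subsec:mc}, and Theorem~\ref{thm:lower2} in subsections~\ref{subsec:poly} and~\ref{subsec:lin}.

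\subsection{Residual polynomials and the inertia}\label{subsec:inertia}

Fast convergence does not imply that $TA$ is well conditioned, because the eigenvalues may form clusters of very different magnitudes. The following pointwise inequality makes the location of the clusters irrelevant.

\begin{lemma}\label{lem:sign}
For every polynomial $p$ of degree at most $k$ with $p(0)=1$ there is a real polynomial $s$ of degree at most $k$ such that
\begin{equation}\label{eqn:sign}
|\sgn(x)-s(x)|\le2|p(x)|,\qquad x\in\R\setminus\{0\}.
\end{equation}
\end{lemma}
\begin{proof}
Write $p(x)=\prod_l(1-\alpha_lx)$. Replacing each $\alpha_l$ by its real part does not increase $|p|$ on the real line, so we may assume that all $\alpha_l$ are real. If $p\equiv1$, take $s=0$. Otherwise put
\[
s(x)=\lim_{Y\to\infty}\frac1\pi\int_{-Y}^Y\frac{1-p(x)/p(\ii y)}{x-\ii y}\,dy .
\]
For each $Y$ the integral is a real polynomial in $x$ of degree less than $k$. For real $x\ne0$ the limit exists, and
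\[
\sgn(x)-s(x)=\frac{2p(x)}{x}\cdot\frac1{2\pi}\int_{-\infty}^\infty\frac{dy}{(1-\ii y/x)\prod_l(1-\ii\alpha_ly)} .
\]
In particular, $s$ is a real polynomial of degree less than $k$. The last integrand is the characteristic function of $\xi_0/x+\sum_l\alpha_l\xi_l$, where the $\xi_l$ are independent exponential random variables of mean one. By Fourier inversion, the integral divided by $2\pi$ is the density of this sum at zero. The density of $\xi_0/x$ is at most $|x|$, and convolution preserves this bound. This proves~(\ref{eqn:sign}).
\end{proof}

Let $T$ be SPD with $\cond(T)\le K$. Since $AT=T^{-1/2}(T^{1/2}AT^{1/2})T^{1/2}$, the matrix $AT$ is diagonalizable with real nonzero eigenvalues $\lambda_i$, and
\begin{equation}\label{eqn:calc}
\|F(AT)\|\le\sqrt K\,\max_i|F(\lambda_i)|
\end{equation}
for any function $F$. Let $\sig A$ be the number of positive eigenvalues of $A$ minus the number of negative ones. Sylvester's law of inertia gives
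\begin{equation}\label{eqn:trace}
\tr S=\sig A,\qquad S=\sgn(AT).
\end{equation}
Identity~(\ref{eqn:trace}) is what separates SPD from indefinite preconditioning. It fails for $T=A^{-1}$.

\vspace{.1in}
\begin{algorithm}[A probe with $j$ cycles]\label{alg:probe}
Input: $g\in\R^n$. Output: polynomials $p$ and $s$, and the vector $s(AT)g$.
\begin{enumerate}
\item Compute $u_0=g$ and $u_l=AT(u_{l-1})$ for $l=1,\dots,jk$.
\item Find real $p_0=1,p_1,\dots,p_{jk}$ minimizing $\|\sum_lp_lu_l\|$, and set $p(x)=\sum_lp_lx^l$.
\item Form $s(x)=\sum_ls_lx^l$ as in Lemma~\ref{lem:sign}. Return $p$, $s$, and $\sum_ls_lu_l$.
\end{enumerate}
\end{algorithm}
\vspace{.1in}

A probe is defined whether or not $T$ is linear. It makes $jk(q+1)$ calls with a prescribed sequence of shifts. If $T$ is $(k,\eps)$-effective and $\cond(T)\le K$, then
\begin{equation}\label{eqn:probe}
\|p(AT)g\|\le\sqrt K\,\eps^j\|g\|,\qquad \|Sg-s(AT)g\|\le2K\eps^j\|g\| .
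\end{equation}
The first inequality follows by applying~(\ref{eqn:eff}) $j$ times. The second follows from the first by~(\ref{eqn:sign}) and~(\ref{eqn:calc}).

\subsection{Rational functions with prescribed poles}\label{subsec:approx}

For a sequence $z_1,\dots,z_N$ of shifts, with repetitions and $\infty$ allowed, define
\[
w(x)=\prod_{z_l\ne\infty}(x-z_l)(x-\bar z_l),\qquad
\cR(z_1,\dots,z_N)=\{P/w:\ P\in\R[x],\ \deg P\le2N\}.
\]
This space has dimension $2N+1$. It contains the constants, and it grows when a shift is appended.

\begin{lemma}\label{lem:approx}
Let $z_1,\dots,z_N\in Z\cup\{\infty\}$ and $L,\Lambda\ge0$. If $f\in\cR(z_1,\dots,z_N)$ satisfies $e^{-L}\le f\le1$ on $E_+$ and $|f|\le e^{-\Lambda}$ on $E_-$, then $\Lambda\le C(L+N/\Gamma)$.
\end{lemma}
\begin{proof}
Sums and products over $z$ will run through the list $z_1,\bar z_1,\dots,z_N,\bar z_N$. This list contains the poles of $f$ on the Riemann sphere, with multiplicity.

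We begin by finding a scale that is far from most poles. In the notation of Section~\ref{sec:av}, the quantity $\rho_i\,\mu(\sigma_i,\tau_h)$ equals $\tau_h/\tau_i$ for $1\le i\le h$ and $\tau_{i-1}/\tau_h$ for $i>h$. Its sum over $i=1,\dots,\ell+1$ is at most $4$. Hence $\sum_i\rho_i\,\mu(\sigma_i,t_z)\le8$ for every $z$. By~(\ref{eqn:sumrho}), some index $i$ satisfies $\sum_z\mu(\sigma_i,t_z)\le CN/\Gamma$. Changing $\sigma_i$ by a factor of at most $4$, we obtain
\[
\sigma\in[4/\kappa,1/4]\quad\mbox{with}\quad\sum_z\mu(\sigma,t_z)\le CN/\Gamma .
\]

The function
\[
\varphi(\zeta)=\sqrt{\frac{\kappa^{-2}-\zeta^2}{1-\zeta^2}}
\]
is analytic and has positive real part on the complement of $E$ in the sphere. If $t_z\le\sigma$, then $|\varphi(z)|\le2t_z$. If $t_z\ge\sigma$, then $|\varphi(z)|\ge t_z/2$. Consequently
\begin{equation}\label{eqn:Sigma}
\Sigma:=\sum_z\mu(\sigma,|\varphi(z)|)\le CN/\Gamma .
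\end{equation}
The function $b_z=(\varphi-\varphi(z))/(\varphi+\overline{\varphi(z)})$ is analytic off $E$, has modulus less than one, and vanishes at $z$. By the maximum principle, $|f|\prod_z|b_z|\le1$ off $E$.

On the annulus $\Omega=\{\sigma/2\le|\zeta|\le2\sigma\}$ we have $\sigma/3\le|\varphi|\le3\sigma$. Call $z$ \emph{near} if $\sigma/6\le|\varphi(z)|\le6\sigma$. The list has at most $6\Sigma$ near entries. On $\Omega\setminus E$,
\[
\frac{|\varphi^2-\varphi(z)^2|}{|b_z|}\le81\sigma^2\quad\mbox{for near }z,\qquad
\frac1{|b_z|}\le e^{9\mu(\sigma,|\varphi(z)|)}\quad\mbox{for all other }z .
\]
It follows that the rational function
\[
F=f\prod_{z\ \mathrm{near}}\frac{\varphi^2-\varphi(z)^2}{81\sigma^2}
\]
is bounded by $e^{9\Sigma}$ on $\Omega$, and so has no poles there. Each factor of the product has modulus at most one on $\Omega$, so $|F|\le e^{-\Lambda}$ on $[-2\sigma,-\sigma/2]\subset E_-$.

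Slit the annulus along this segment. Seen from any point of $[\sigma,3\sigma/2]$, the slit has harmonic measure at least an absolute constant $c$, by scale invariance. The two-constants theorem~\cite{Ran} gives
\[
\log|F|\le-c\Lambda+9\Sigma\quad\mbox{on }[\sigma,3\sigma/2]\subset E_+ .
\]
On this interval $\varphi^2$ is real and sweeps an interval of length at least $\sigma^2$. A monic polynomial of degree $h$ has modulus at least $(\sigma^2/4)^h$ somewhere on such an interval. Thus $|F|\ge e^{-L}324^{-6\Sigma}$ at some point of $[\sigma,3\sigma/2]$. Comparing the two bounds and using~(\ref{eqn:Sigma}) completes the proof.
\end{proof}

\subsection{Schemes that may fail}\label{subsec:mc}

To prove Theorem~\ref{thm:lower}, we construct two spectra that are too close for the setup to tell apart. Many probes, run side by side, would nevertheless detect the difference of their signatures. This is impossible if each probe is short, because short probes see only moments on which the two spectra agree.

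We use a crude form of the Gaussian approximation of Wishart matrices; see~\cite{JL} for the sharp one. Let $\mathcal N(X,v)$ be the law of a symmetric matrix with mean $X$ whose entries on and above the diagonal are independent and normal, with variance $2v$ on the diagonal and $v$ off it.

\begin{lemma}\label{lem:wishart}
Let $\Xi$ be an $m\times d$ matrix of independent standard normal entries. The total variation distance between the law of $G=\Xi^*\Xi$ and $\mathcal N(mI,m)$ is at most $Cd^2/\sqrt m$.
\end{lemma}
\begin{proof}
We may assume that $d^2\le\sqrt m$. Given the leading $l\times l$ block $G'$, the next column above the diagonal is a normal vector $y$ with mean zero and covariance $G'$. Its law is within $C\|G'/m-I\|_F$ of the one with covariance $mI$, and this bound has mean $O(d/\sqrt m)$. The next diagonal entry is $y^*G'^{-1}y$, which has mean $l$, plus an independent $\chi^2_{m-l}$ variable. The law of the latter is within $C/\sqrt m$ of the normal law with the same mean and variance. On average, the conditional law of the diagonal entry is therefore within $O(d/\sqrt m)$ of the normal law with mean $m$ and variance $2m$. It remains to sum over $l<d$.
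\end{proof}

{\em Proof of Theorem~\ref{thm:lower}}.
Put $\gamma=1/40$, and suppose that $k(q+1)<c\,\Gamma\log(1/\eps)$ with a small absolute constant $c$. Take $j=\lceil\log n/\log(1/\eps)\rceil$. For $n\ge1/\eps$, a probe with $j$ cycles makes $N\le2c\,\Gamma\log n$ calls. Denote their shifts by $z_1,\dots,z_N$, and let
\[
\cR_l=\cR(z_1,\dots,z_l),\qquad \cR=\cR(z_1,z_1,\dots,z_N,z_N).
\]
The product of two functions in $\cR_N$ belongs to $\cR$. Since $\Gamma\le\kappa$, the asymptotic statements below are uniform in $Z$ and in the scheme.

\emph{The two spectra.} Let $\theta\le1$ be the error of the best uniform approximation $R\in\cR$ to $\sgn$ on $E$. Lemma~\ref{lem:approx}, applied to $(1+R)/3$, gives $\log(1/\theta)\le C(1+N/\Gamma)$. Thus $\theta\ge n^{-\gamma}$ if $c$ is small and $n$ is large. By duality for uniform approximation~\cite{RS}, there are $M\le4N+2$ distinct points $x_i\in E$ and real weights $a_i$ with
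\begin{equation}\label{eqn:dual}
\sum_i|a_i|=1,\qquad \sum_ia_i\sgn(x_i)=\theta,\qquad \sum_ia_if(x_i)=0\quad\mbox{for all }f\in\cR .
\end{equation}
In particular, $\sum_ia_i=0$. For large $n$ we have $M,N\le n^\gamma$.

Put $m=n/M$ and $\eta=n^{1/2-2\gamma}$. For $h=0,1$, choose integers $m_i^h$ with $|m_i^h-m-h\eta a_i|\le1$ and $\sum_im_i^h=n$. Under hypothesis $h$, let $A=O^*DO$, where $O$ is a Haar orthogonal matrix and $D$ is diagonal with the eigenvalue $x_i$ repeated $m_i^h$ times. For large $n$ the two signatures differ by at least
\begin{equation}\label{eqn:gap}
\eta\theta-2M\ge\tfrac12n^{1/2-3\gamma}.
\end{equation}

\emph{A test.} Perform the setup once, and run $B=\lceil n^{8\gamma}\rceil$ probes on independent standard normal vectors $g$. Average the numbers $g^*s(AT)g$, and choose the hypothesis whose signature is nearer to the average.

Suppose that the scheme has succeeded, so that $K\le n^\gamma$. By~(\ref{eqn:probe}) and $\eps^j\le1/n$, each number differs from $g^*Sg$ by at most $2n^{\gamma}\|g\|^2/n$, a quantity with mean $2n^\gamma$. By~(\ref{eqn:calc}) and~(\ref{eqn:trace}), the average of the numbers $g^*Sg$ has mean $\sig A$ and variance at most
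\[
2\|S\|_F^2/B\le2nK/B\le2n^{1-7\gamma}.
\]
Both errors are negligible compared with~(\ref{eqn:gap}). Under either hypothesis, the test is therefore correct with probability at least $2/3-o(1)$. We obtain a contradiction by showing that the laws of its output under the two hypotheses differ by $o(1)$.

\emph{Simulation of the test.} We reveal $O$ gradually. At each moment it is known on a subspace $V$ and is conditionally uniform among the orthogonal extensions. To answer a call, we first extend $O$ to the real and imaginary parts of the input. The image of a new unit vector orthogonal to $V$ is generated by projecting a fresh standard normal vector $\xi_\alpha$ onto $(OV)^\perp$ and normalizing. We then apply $D$ or $(D-zI)^{-1}$ to the image of the input. Finally, we extend $O^*$ to the real and imaginary parts of the result in the same manner, using auxiliary normal vectors.

Reserve the indices $\alpha\le2Q$ for the setup and the indices $2Q<\alpha\le d$ for the probes, where $d=2Q+2BN=O(n^{9\gamma})$. Store the vectors of $V$ explicitly, and store those of $OV$ as formal expressions $\sum_\alpha f_\alpha(D)\xi_\alpha$. The simulation then uses $D$ and the $\xi_\alpha$ only through inner products of such expressions. These have the form
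\begin{equation}\label{eqn:gram}
\sum_{\alpha,\beta}\sum_i f_\alpha(x_i)\tilde f_\beta(x_i)\,(G_i)_{\alpha\beta},\qquad (G_i)_{\alpha\beta}=\xi_\alpha^*\Pi_i\xi_\beta ,
\end{equation}
where $\Pi_i$ is the spectral projector of $D$ at $x_i$. Hence the output is a function of $G_1,\dots,G_M$ and of independent random variables, and this function does not depend on the hypothesis. We define it for all symmetric $G_i$ by stopping if an operation is undefined.

Simulate the probes in $N$ rounds. In round $l$, first extend $O$ to the $l$th inputs of all $B$ probes, and only then process the $B$ answers. The first stage takes linear combinations of existing expressions and fresh vectors. The second multiplies the coefficients by $x$, or by the real and imaginary parts of $(x-z_l)^{-1}$, and takes linear combinations. By induction, after round $l$ every expression has $f_\alpha\in\cR_l$ for all $\alpha>2Q$. We make no claim about the coefficients with $\alpha\le2Q$.

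Let $J=\mathrm{diag}(0_{2Q},I_{d-2Q})$. By the last relation in~(\ref{eqn:dual}), no inner product~(\ref{eqn:gram}) used by the simulation changes under the substitution
\begin{equation}\label{eqn:subst}
G_i\mapsto G_i+\eta a_iJ,\qquad i=1,\dots,M .
\end{equation}
Therefore the output does not change either.

\emph{Comparison of the laws.} Under hypothesis $h$, the $G_i$ are independent Wishart matrices with $m_i^h$ degrees of freedom. Since $|m_i^h-m|=O(\sqrt m)$, replacing the variance parameter $m_i^h$ by $m$ in Lemma~\ref{lem:wishart} costs $O(d/\sqrt m)$. The law of $G_i$ is thus within $Cd^2/\sqrt m$ of $\mathcal N(m_i^hI,m)$. Apply~(\ref{eqn:subst}) under hypothesis $0$. The two means then differ by
\[
\|m_i^1I-m_i^0I-\eta a_iJ\|_F\le\eta|a_i|\sqrt{2Q}+2\sqrt d .
\]
The distance between $\mathcal N(X,m)$ and $\mathcal N(X',m)$ is at most $\|X-X'\|_F/\sqrt m$. Summing over $i$ and using $m\ge n^{1-\gamma}$, we bound the total variation distance between the two outputs by
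\[
C\,\frac{Md^2+\eta\sqrt Q}{\sqrt m}=O\big(n^{19.5\gamma-1/2}+n^{-\gamma}\big)=o(1).
\]
This is the required contradiction.
\qquad\endproof

\subsection{Deleting one eigenvalue}\label{subsec:poly}

The Gaussian approximation in the preceding proof forces $n$ to be large. We now replace it by an exact identity. It is convenient to state this identity for complex Hermitian matrices, for which calls are defined as before.

\begin{theorem}\label{thm:poly}
Let $\nu=2N+1$. Consider an adaptive randomized algorithm that makes $N$ calls, with prescribed shifts $z_1,\dots,z_N\notin E$, to a Hermitian matrix $H$ of order $\nu$, and returns a bounded real number. For $\lambda\in E^\nu$, let $\Phi(\lambda)$ be its mean output when $H=U\,\mathrm{diag}(\lambda)\,U^*$ and $U$ is a Haar unitary matrix. Then for almost every $(x_0,\dots,x_\nu)\in E^{\nu+1}$ there is $f\in\cR(z_1,\dots,z_N)$ such that
\[
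\Phi(x_0,\dots,x_{i-1},x_{i+1},\dots,x_\nu)=f(x_i),\qquad i=0,\dots,\nu .
\]
\end{theorem}
\begin{proof}
We construct a signed density on the Hermitian matrices that is invisible to the algorithm. Let $\phi_1,\dots,\phi_\nu$ be smooth functions with zero integral and with compact support in the interior of $E$. Let $\Delta$ denote the Vandermonde determinant, and put
\[
\chi(H)=\frac{\det[\phi_i(\lambda_l)]}{\Delta(\lambda)},
\]
where $\lambda$ is the spectrum of $H$. This is a determinant of divided differences, so $\chi$ is continuous and has compact support. The Weyl integration formula and the Harish-Chandra--Itzykson--Zuber formula~\cite{HC,IZ},
\[
\int e^{\ii\tr(\mathrm{diag}(\xi)\,U\,\mathrm{diag}(\lambda)\,U^*)}\,dU=\mathrm{const}\cdot\frac{\det[e^{\ii\xi_i\lambda_l}]}{\Delta(\xi)\Delta(\lambda)},
\]
give the Fourier transform of $\chi$; compare~\cite{KR}. At a Hermitian matrix $X$ with distinct eigenvalues $\xi_l$ it equals
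\[
\hat\chi(X)=\mathrm{const}\cdot\frac{\det[\hat\phi_i(\xi_l)]}{\Delta(\xi)} .
\]
Since $\hat\phi_i(0)=0$ for all $i$ and $\hat\chi$ is continuous, $\hat\chi$ vanishes on all singular matrices.

For a subspace $V\subset\C^\nu$, let $\mathcal L_V$ be the space of Hermitian matrices that vanish on $V$. Suppose that $\dim V=N$. A Hermitian matrix orthogonal to $\mathcal L_V$ maps $V^\perp$, of dimension $N+1$, into $V$, and is therefore singular. By the Fourier slice theorem and continuity,
\begin{equation}\label{eqn:slice}
\int_{H_0+\mathcal L_V}\chi(H)\,dH=0\qquad\mbox{for every }H_0\mbox{ and every }V\mbox{ of dimension }N .
\end{equation}

Fix the seed, and let $\Psi(H)$ be the output. All matrices below are restricted to the open set where the spectrum lies in the interior of $E$; this set contains the support of $\chi$. Each call reveals a pair $(v,Hv)$. For a product, $v$ is the input $u$. For a solve, $v=(H-zI)^{-1}u$ and $Hv=u+zv$. After $l$ calls, the matrices consistent with the answers thus form a translate $H_0+\mathcal L_V$, where $V$ is spanned by the vectors $v$. The algorithm knows in advance whether a call will give $v\in V$, and in that case it knows the answer. We replace each such call by one with the same shift and with $v\notin V$. Then $\dim V=l$.

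We claim that for every such translate
\begin{equation}\label{eqn:induct}
\int_{H_0+\mathcal L_V}\Psi(H)\,\chi(H)\prod_{i>l,\ z_i\ne\infty}|\det(H-z_iI)|^{-2}\,dH=0 .
\end{equation}
For $l=N$ this is~(\ref{eqn:slice}), because $\Psi$ is constant on the translate. Assume that the claim holds for $l+1$. If call $l+1$ is a product, then~(\ref{eqn:induct}) follows by Fubini's theorem.

Suppose instead that this call is a solve with input $u$ and shift $z$. The level sets of the map $H\mapsto v=(H-zI)^{-1}u$ are the translates at stage $l+1$. The differential of this map is
\[
Y\mapsto-(H-zI)^{-1}Yv,\qquad Y\in\mathcal L_V .
\]
Regard $\C^\nu$ as a real Euclidean space. The map $Y\mapsto Yv$ depends on $H$ only through $v$, and its range is the orthogonal complement $\mathcal W$ of $V+\R\,\ii v$. In particular, the differential has constant rank. By Jacobi's identity for complementary minors, $(H-zI)^{-1}$ multiplies volumes in $\mathcal W$ by
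\[
|\det(H-zI)|^{-2}\times\big(\mbox{the factor by which $H-\bar zI$ multiplies volumes in }V+\R\,\ii v\big).
\]
The second factor is constant on each level set, because $H$ is known there on $V+\C v$. Hence the Jacobian of $H\mapsto v$ is $|\det(H-zI)|^{-2}$ times a positive function of $v$. The coarea formula~\cite[3.2.22]{Fed} now expresses the integral in~(\ref{eqn:induct}) as a weighted integral, over $v$, of the corresponding integrals at stage $l+1$. These vanish, which proves the claim.

Take $l=0$, average over the seed, and apply the Weyl formula. The function $F(\lambda)=\Phi(\lambda)\Delta(\lambda)/\prod_iw(\lambda_i)$ is alternating, so we obtain
\[
\int F(\lambda)\,\phi_1(\lambda_1)\cdots\phi_\nu(\lambda_\nu)\,d\lambda=0 .
\]
Choose $\phi_i=\psi_i-\psi_0$, where $\psi_0,\dots,\psi_\nu$ are arbitrary smooth probability densities supported in the interior of $E$, and expand the product. Terms containing $\psi_0$ twice integrate to zero. Writing $x^{(i)}$ for the list $(x_0,\dots,x_\nu)$ without $x_i$, we are left with
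\[
\int\sum_{i=0}^\nu(-1)^iF(x^{(i)})\ \psi_0(x_0)\cdots\psi_\nu(x_\nu)\,dx=0 .
\]
The sum therefore vanishes almost everywhere. Multiplying it by $\prod_iw(x_i)/\Delta(x)$ gives
\begin{equation}\label{eqn:divdiff}
\sum_{i=0}^\nu\frac{w(x_i)\,\Phi(x^{(i)})}{\prod_{l\ne i}(x_i-x_l)}=0 .
\end{equation}
The left-hand side is the coefficient of $x^\nu$ in the polynomial that interpolates the values $w(x_i)\Phi(x^{(i)})$. This polynomial thus has degree at most $2N$, as required.
\end{proof}

Theorem~\ref{thm:poly} involves only $2N+2$ points. The next lemma shows that so few points are enough.

\begin{lemma}\label{lem:helly}
Let $I_+$ and $I_-$ be compact intervals. Suppose that no $f\in\cR(z_1,\dots,z_N)$ maps $E_+$ into $I_+$ and $E_-$ into $I_-$. Then there is a set of positive measure of lists $(x_0,\dots,x_{2N+1})\in E^{2N+2}$, all with the same sign pattern, on each of which no $f\in\cR(z_1,\dots,z_N)$ satisfies $f(x_i)\in I_{\sgn(x_i)}$ for all $i$.
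\end{lemma}
\begin{proof}
For $x\in E$, the set $\{f:f(x)\in I_{\sgn(x)}\}$ is closed and convex in a space of dimension $2N+1$. By interpolation, the sets belonging to any $2N+1$ distinct points have a nonempty compact intersection. Compactness and Helly's theorem give $2N+2$ distinct points whose sets have an empty intersection. For distinct points, this means that
\[
\sum_i\frac{w(x_i)\,y_i}{\prod_{l\ne i}(x_i-x_l)}\ne0\qquad\mbox{whenever }y_i\in I_{\sgn(x_i)}\mbox{ for all }i .
\]
This property persists under small perturbations of the points within $E$.
\end{proof}

\subsection{Schemes that are always SPD}\label{subsec:lin}

If $T$ is known to be SPD, a small residual certifies the approximation of the sign function. We can then discard the runs in which the scheme performs badly. Restarting the iteration many times makes the cost of the setup insignificant.

{\em Proof of Theorem~\ref{thm:lower2}}.
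Let $N$ be the largest integer with $4N+2\le n$, and let $\nu=2N+1$. Put $\Lambda=C_1n/\Gamma$ and
\[
I_+=[e^{-L}/4,\ 2],\qquad I_-=[-e^{-\Lambda},\ e^{-\Lambda}] .
\]
We choose the constants in the following order. First, $C_1\ge10$ is so large that, whenever $c\le1$ and $n\ge\Gamma$, no function in a space $\cR(z_1,\dots,z_N)$ with shifts from $Z\cup\{\infty\}$ maps $E_\pm$ into $I_\pm$. This is possible by Lemma~\ref{lem:approx}, applied to $f/2$. Next, $c$ is so small that $2c+24cC_1\le1/5$. Finally, the constant $C$ in the hypothesis is so large that $n\ge25$ and $L\ge\max\{\log n,\log(1/\eps)\}$; here we use $\Gamma\le\kappa$. Note that $\Lambda\ge10L$.

Suppose that $k(q+1)<c\,\Gamma\log(1/\eps)$, and let $j=\lceil5\Lambda/\log(1/\eps)\rceil$. Then $jk(q+1)\le6cC_1n$. To a Hermitian matrix $H=X+\ii Y$ of order $\nu$ with spectrum in $E$, associate
\[
A=\begin{bmatrix}X&-Y\\ Y&X\end{bmatrix}\oplus I_{n-2\nu}\in\mathcal A_n .
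\]
The first block is similar to $H\oplus\bar H$ by a fixed unitary matrix. A call to $A$ with shift $z$ can therefore be answered by two calls to $H$, with shifts $z$ and $\bar z$. Conjugating a shift does not change the space $\cR$. If $H$ has $\nu_-(H)$ negative eigenvalues, then $\sig A=n-4\nu_-(H)$.

Consider the following algorithm, which depends on an integer $0\le m_-\le\nu+1$.
\begin{enumerate}
\item Perform the setup for $A$. Run a probe with $j$ cycles on a standard normal vector $g$, obtaining $p$ and $s$. \emph{Accept} if $\|p(AT)g\|\le e^{-4\Lambda}$.
\item Choose a coordinate vector $e_i$ uniformly at random. Compute $e_i^*s(AT)e_i$, and let $\omega$ be the nearest point of $[-2e^L,2e^L]$.
\item Return $n(1-\omega)/4-m_-+1$ in case of acceptance, and $0$ otherwise.
\end{enumerate}
This algorithm makes at most $2(Q+2jk(q+1))\le n/5\le N$ calls to $H$, with a prescribed sequence of shifts that does not depend on $m_-$. Add unused products so that there are exactly $N$ calls, and let $\cR$ be the corresponding space. Lemma~\ref{lem:helly} provides a set of lists $(x_0,\dots,x_\nu)$ of positive measure. Let $m_-$ be the number of negative entries in these lists.

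Fix such a list, and let $H$ have spectrum $x^{(l)}$. The number $\beta=\nu_-(H)-m_-+1$ equals $1$ if the deleted point $x_l$ is positive, and $0$ if it is negative. Let $\pi(H)$ be the probability of acceptance. If $T$ is effective and $\|g\|^2\le2n$, then~(\ref{eqn:probe}) gives
\[
\|p(AT)g\|\le e^{L/2}e^{-5\Lambda}\sqrt{2n}\le e^{-4\Lambda}.
\]
Thus $\pi(H)\ge e^{-L}/2$.

For every seed, $AT$ has real eigenvalues $\lambda_1,\dots,\lambda_n$ and real unit left eigenvectors $y_1,\dots,y_n$, which are independent of $g$. Outside an exceptional event of probability at most $ne^{-2\Lambda}$, we have $|y_i^*g|\ge e^{-2\Lambda}$ for all $i$. Since $|p(\lambda_i)|\,|y_i^*g|\le\|p(AT)g\|$, acceptance then implies $|p(\lambda_i)|\le e^{-2\Lambda}$. By~(\ref{eqn:sign}),
\[
|s(\lambda_i)-\sgn(\lambda_i)|\le2e^{-2\Lambda},\qquad i=1,\dots,n .
\]
In this situation~(\ref{eqn:calc}) shows that the truncation in step~2 has no effect. The mean of $n\omega$ over the coordinate vector is $\tr s(AT)$, which is within $2ne^{-2\Lambda}$ of $\sig A$ by~(\ref{eqn:trace}). The corresponding mean of the output is within $ne^{-2\Lambda}$ of $\beta$. On the exceptional event, an accepted output differs from $\beta$ by at most $2ne^L$. Altogether, the mean output differs from $\beta\,\pi(H)$ by at most
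\[
ne^{-2\Lambda}+2n^2e^{L-2\Lambda}\le3e^{3L-2\Lambda}\le e^{-\Lambda}.
\]

Averaging over the eigenvectors of $H$, we find that $\Phi(x^{(l)})\in I_{\sgn(x_l)}$ for every $l$ and every list in our set. By Theorem~\ref{thm:poly}, for almost every list these values are taken by a function in $\cR$. This contradicts the choice of the lists.
\qquad\endproof

\section{Conclusions}\label{sec:concl}

When a symmetric indefinite matrix is accessed through products and solves with prescribed shifts in the sector $|\re z|\le|\im z|$, the cost of SPD preconditioning is of order $\Gamma\log(1/\eps)$, under the limits on setup and conditioning stated in Section~\ref{sec:main}. The absolute value principle of~\cite{VK} attains this cost. At the same time, the SPD requirement is expensive: even the exact inverse cannot be converted into an SPD preconditioner without losing a factor of order $\sqrt\kappa$.

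The lower bounds are worst-case statements, and the hard matrices are dense with random eigenvectors. They do not limit constructions that exploit a saddle point structure, a grid, or the entries of a factorization. They also do not limit methods that change the system or drop the SPD requirement, such as the normal equations or symmetric QMR~\cite{FN}. We have not treated shifts chosen adaptively from a continuum, and we do not know whether the restriction on $\cond(T)$ can be removed.

\end{document}
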